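# The Worst-Case Cost of Reproducible Multi-target State Extraction Is Linear in the Number of Targets in Each Dimension Three or Higher

Claude

*Autonomous unpublished manuscript*

**Abstract—** Convergence theorems for particle multi-target filters stop short of the last step, in which target states are extracted from the particles. This paper determines the cost of including that step when the number $n$ of targets is known, the estimate has $n$ points, and the states lie in a $d$-dimensional cube. Call an extraction rule *reproducible* if its output can be approximated from independent posterior samples, uniformly over posteriors. Continuous rules are reproducible. For each fixed $d\ge3$ and each finite order of the Wasserstein miss-distance, every reproducible rule loses a worst-case factor of at least $n/76$ against the Bayes risk. An explicit continuous rule, which uses only the intensity, loses $O(n)$. The lower bound has a version for every finite number of particles. In the plane, the optimal factor has order $n$ for the first-order distance and order at least $\sqrt n$ for the others. In a fixed planar model, accurate rules have Monte Carlo mean squared error of order at least $(\log N)/N$ with $N$ particles, even on average over the observation.

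**Index Terms—** Multi-target Tracking, Particle Filter, Random Sets, State Extraction, Wasserstein Distance, Lower Bounds.

## I. INTRODUCTION

A multi-target filter computes a posterior law on finite sets, or the intensity of that law, whereas its user needs a list of target states. For one target the posterior mean provides this. It is optimal for quadratic loss, it is continuous in the posterior, and its particle approximation has mean squared error $O(1/N)$.

Vo, Singh and Doucet [1] proved that particle approximations of the multi-target posterior and of the Probability Hypothesis Density (PHD) converge. Rates and time-uniform bounds for the PHD followed [2], [3]. All these results concern integrals of test functions. Since sets cannot be averaged, states are obtained in [1] by clustering and are scored by the Wasserstein miss-distance [4]. That paper reports that clustering can be unreliable and leaves reliable extraction as an open problem. The question studied here is how accurate an extraction rule can be if convergence is to extend to its output.

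The most accurate rule minimises the posterior mean miss-distance [5], and is a Wasserstein barycentre [6]. Hundrieser, Eltzner and Huckemann [7] showed that such minimisers cannot be estimated uniformly near a law with several of them. This excludes exact optimality, but leaves open a rule that loses a factor of two. Coalescence of estimates has been analysed for particular trackers [8]. Topological obstructions are known for continuous means [9] and for continuous orderings of point sets [10], but neither forbids a continuous mean of unordered points. Indeed, Almgren's embedding and retraction [11] provide one, with a loss depending on $n$ and $d$. I know of no published lower bound on this loss that grows with $n$, and of no linear upper bound.

This paper shows that the optimal loss has order $n$ in every fixed dimension $d\ge3$. This includes the four-dimensional position–velocity space of [1]. The lower bound comes from a family of posteriors on which a continuous rule is driven to report about half of the targets inside an empty ring. The upper bound comes from a new way of rounding an intensity. Together they yield a statement for any number of particles: in the worst case, either the risk is of order $n$ times the Bayes risk, or two independent runs disagree by a fixed fraction of the Bayes risk.

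Two general ideas are borrowed. Using cup powers to force many intersections goes back to Lusternik and Schnirelmann, and was developed for families of cycles by Gromov and Guth (see [12]). Applying topology to the output law of a sampling algorithm is familiar from work on replicable learning [13].

Section II sets up the problem and proves the topological bound. Section III constructs the matching rule and derives the bound for particle estimators. Section IV treats the average-case example, and Section V concludes. Appendix A states the results quoted from the literature. Appendices B and C contain the longer proofs.

## II. CONTINUOUS STATE EXTRACTION

Subsection II-A defines extraction rules and their loss. Subsection II-B constructs the intensities on which continuous extraction fails.

### A. Rules, Risk and Reproducibility

Let $E=[0,1]^d$, $n\ge2$ and $1\le p<\infty$. Let $\mathcal M_n$ be the Borel measures of mass $n$ on $E$, with the weak topology. Let $\mathcal X_n\subset\mathcal M_n$ be the *configurations*, that is, the sums of $n$ unit masses. Repeated points are allowed.

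Write $W_p(V,V')$ for the Wasserstein distance between $V/n$ and $V'/n$. On $\mathcal X_n$ this is the miss-distance used in [1]:
$$W_p(X,Y)^p=\min_{\pi}\frac1n\sum_{i=1}^n|x_i-y_{\pi(i)}|^p .$$
Let $W_\infty(X,Y)=\min_\pi\max_i|x_i-y_{\pi(i)}|$. Then $W_1\le W_p\le W_\infty\le nW_1$ on $\mathcal X_n$.

A *posterior* is the law $\Pi$ of a random configuration $\Xi$, and its intensity is $V_\Pi=\mathbf E\,\Xi$. The risk of $Y\in\mathcal X_n$ and the Bayes risk are
$$R(Y,\Pi)=\big(\mathbf E\,W_p(Y,\Xi)^p\big)^{1/p},\qquad R^*(\Pi)=\min_Y R(Y,\Pi).$$
The risk is 1-Lipschitz in $Y$ for $W_p$. Averaging optimal matchings gives
$$W_p(Y,V_\Pi)\le R(Y,\Pi).\tag{1}$$

A *rule* $T$ assigns a configuration to each posterior. Its *loss factor* is the least $K$ such that $R(T(\Pi),\Pi)\le KR^*(\Pi)$ for all $\Pi$.

A *particle estimator* $\hat X$ is a measurable $\mathcal X_n$-valued function of $N$ independent draws from $\Pi$ and of independent auxiliary randomness. It models extraction from an ideal particle multi-target filter. It also covers an ideal particle PHD filter, since a uniformly chosen element of $\Xi$ has law $V_\Pi/n$. A rule is *reproducible* if there are particle estimators with
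$$\sup_\Pi\mathbf E\,W_1(\hat X_N,T(\Pi))\to0\qquad(N\to\infty).\tag{2}$$
For exact samples, the error bound of [1, Proposition 2] is uniform in $\Pi$, and (2) asks the same of the extracted states, without a rate.

Every weakly continuous rule is reproducible. Such a rule is uniformly continuous by compactness, and empirical measures on a compact metric space converge uniformly over the sampled law.

*Remark:* The configuration nearest to $V_\Pi$ has loss factor at most 3, by (1) and the triangle inequality. For $d=1$, averaging the quantile function of $V_\Pi$ over its $n$ unit blocks gives a continuous rule with factor at most 2, by Jensen's inequality. The losses below therefore come from requiring continuity in two or more dimensions.

### B. Forced Coalescence

Put
$$\Lambda=\frac n{8\pi}\quad(d\ge3),\qquad\Lambda=\frac14\,n^{\max(1/p,\,1-1/p)}\quad(d=2).$$

**Proposition 1.** *Let $d\ge2$. There are a compact metric space $\Omega$, a continuous map $\omega\mapsto V_\omega\in\mathcal M_n$ and a number $r>0$ such that:*

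*(i) each $V_\omega$ is at $W_p$-distance less than $r$ from some configuration;*

*(ii) every continuous map $\omega\mapsto Y_\omega\in\mathcal X_n$ satisfies $W_p(Y_\omega,V_\omega)\ge\Lambda r$ for some $\omega$.*

**Proof:** By scaling, we may work in $[-1,1]^d$. For $d\ge3$, let $S$ be the unit sphere in $\mathbf R^3$ and $o$ its north pole. For $d=2$, let $S$ be the closed unit disc in $\mathbf C$ and $o=0$. Fix $\varepsilon\le1/2$, sufficiently small in terms of $n$. Let $\sigma$ be the uniform law on the circle $C=\{x\in S:|x-o|=\varepsilon\}$.

For $x\in S$, put $t=|x-o|/\varepsilon$, let $\bar x$ be a point of $C$ nearest to $x$, and define
$$\kappa_x=\begin{cases}\delta_x,&t\ge1,\\ t\delta_{\bar x}+(1-t)\sigma,&t<1.\end{cases}$$
This law is weakly continuous in $x$. Each family below has the form $V_\omega=\sum_{x\in X_\omega}\kappa_x$, where $X_\omega$ is a continuous family of configurations on $S$. Thus $V_\omega$ has no mass at distance less than $\varepsilon$ from $o$, and
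$$W_1(V_\omega,X_\omega)\le2\varepsilon.\tag{3}$$

The measure $V_\omega$ consists of unit masses off $C$ and a measure of integer mass on $C$. Cut the latter into consecutive pieces of mass one. These are carried by arcs with disjoint interiors and lengths $\ell_i$. Moving each piece to the midpoint of its arc gives a configuration $Y$ with
$$W_p(V_\omega,Y)^p\le\frac1n\sum_i(\ell_i/2)^p.\tag{4}$$

*Case $d\ge3$.* Let $k=\lfloor n/2\rfloor$, and let $\Omega$ be the space of $k$-point configurations on the sphere. Set
$$X_\omega=\omega+(n-k)\delta_o,\qquad r=2\pi\varepsilon/n.$$
The circle $C$ has radius $a=\varepsilon\sqrt{1-\varepsilon^2/4}\in(0.9\varepsilon,\varepsilon)$. Since $V_\omega\ge(n-k)\sigma$, we have $\ell_i\le2\pi a/(n-k)$, and (4) gives (i).

Suppose that (ii) fails, so that $W_1(Y_\omega,V_\omega)<\Lambda r=\varepsilon/4$ for all $\omega$. After an orthogonal projection we may assume that $Y_\omega$ lies in $\mathbf R^3$. By (3), $W_1(Y_\omega,X_\omega)<3\varepsilon$. If $\varepsilon<1/(3n)$, no point of $Y_\omega$ is the origin. Its radial projection $g(\omega)$ onto the sphere is then continuous, and $W_1(g(\omega),X_\omega)\le6\varepsilon$.

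Identify $S$ with the Riemann sphere so that $o=0$. By (A1), $\Omega=\mathbf{CP}^k$ and $g$ takes values in $\mathbf{CP}^n$. The map $\omega\mapsto X_\omega$ is multiplication of polynomials by $z^{n-k}$, which is a linear embedding. For small $\varepsilon$, (A3) shows that $g$ is homotopic to it. Hence $g^*h^k\ne0$, by (A2).

The polynomials whose $k$ lowest coefficients do not all vanish form a subset of $\mathbf{CP}^n$ that deformation retracts onto $\mathbf{CP}^{k-1}$. This subset has no cohomology in degree $2k$, so it cannot contain the image of $g$. Some $g(\omega)$ therefore contains $o$ at least $k$ times.

The corresponding $k$ points of $Y_\omega$ lie on the ray from the centre of the sphere through $o$. This ray is at distance at least $a$ from the support of $V_\omega$. Since $k/n\ge1/3$, we obtain $W_1(Y_\omega,V_\omega)\ge0.3\varepsilon$, a contradiction.

*Case $d=2$, $p\le2$.* Let $\Omega$ be the closed unit $\ell_1$-ball of $\mathbf C^n$. Let $X_\omega$ be the roots of $z^n+\sum_{j=0}^{n-1}\omega_jz^j$, which lie in $S$. Take $r=4\varepsilon n^{-1/p}$. Since $\sum\ell_i\le2\pi\varepsilon$, (4) gives (i).

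Suppose that $W_p(Y_\omega,V_\omega)<\Lambda r=\varepsilon$ for all $\omega$. Let $f(\omega)$ be the vector of lower coefficients of the monic polynomial with roots $Y_\omega$. By (3) and uniform continuity, $\|f(\omega)-\omega\|_1\le1$ when $\varepsilon$ is small. Brouwer's theorem, applied to $\omega\mapsto\omega-f(\omega)$, gives a zero of $f$. There $Y_\omega=n\delta_0$, which is at distance at least $\varepsilon$ from $V_\omega$, a contradiction.

*Case $d=2$, $p>2$.* For $|u|=1$, let $G_u$ be the set of $n$th roots of $u$. Let $\Omega=S$, and for $\omega=\rho u$ let $X_\omega$ be $G_u$ dilated by $\rho$. Take $r=4\varepsilon/n$. If $\rho\ge\varepsilon$, then $V_\omega=X_\omega$. Otherwise $V_\omega$ is within $\pi\varepsilon/n$ of $X_{\varepsilon u}$. This gives (i).

Suppose that $W_p(Y_\omega,V_\omega)<\Lambda r=\varepsilon n^{-1/p}$ for all $\omega$. Then $0\notin Y_\omega$, so $f(\omega)=(-1)^{n-1}\prod_{y\in Y_\omega}y$ has no zero on the disc. For small $\varepsilon$, however, (3) gives $|f(\omega)-\omega|<1$ on the unit circle. Thus $f$ has winding number one there, a contradiction. ∎

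## III. AN ORDER-OPTIMAL RULE AND THE LIMITS OF PARTICLE EXTRACTION

An intensity that is close to a configuration gives nearly integer mass to any box whose faces avoid a small set of coordinate levels. Contracting those levels makes every box mass nearly an integer, and the masses can then be rounded consistently. Subsections III-A and III-B carry this out. Subsection III-C uses the resulting rule to turn Proposition 1 into a bound for particle estimators.

### A. Fluxes and Certificates

A *box* is a set $B=\prod_{j=1}^d(s_j,t_j]$ with real $s_j<t_j$. Let $\phi=(\phi_1,\dots,\phi_d)$ consist of non-negative integrable functions that vanish outside $[0,1]$. Write
$$\|\phi\|=\sum_j\int\phi_j,\qquad\phi[B]=\sum_j\big(\phi_j(s_j)+\phi_j(t_j)\big).$$
The same $L^1$ norm is used for differences. Let $\langle x\rangle$ denote the distance from $x$ to the nearest integer. Call $\phi$ a *certificate* for $V\in\mathcal M_n$ if
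$$\langle V(B)\rangle\le\phi[B]\quad\text{for Lebesgue-almost every box }B.\tag{5}$$
Truncating a certificate at $1/2$ preserves (5).

Let $\gamma$ be a $W_1$-optimal transport plan of mass $n$ between $V$ and $V'$. Its *flux* is
$$\psi_j(s)=\gamma\{(x,y):\min(x_j,y_j)\le s<\max(x_j,y_j)\}.$$
Mass that enters or leaves a box must cross the hyperplane of one of its faces. Hence, for all boxes,
$$|V(B)-V'(B)|\le\psi[B],\qquad\|\psi\|\le\sqrt d\,n\,W_1(V,V').\tag{6}$$
In particular, the flux from $V$ to any configuration is a certificate for $V$.

### B. Algorithm

Set $\tau=1/(10d)$.

---

**Extraction by contraction and rounding**

*Step 1: Certificate.* Let $\phi_V$ minimise $J(\phi)=\sum_j\int(\phi_j+\phi_j^2)$ over all certificates for $V$, and take $\phi=\phi_V$.

*Step 2: Contraction.* Put $\Theta_j(s)=\int_0^s(1-\phi_j/\tau)_+$. Let $\mu$ be the image of $V$ under $\Theta(x)=(\Theta_j(x_j))_j$.

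*Step 3: Rounding.* Output the configuration whose count in each box $B$ is the integer nearest to $\mu(B)$.

---

Denote the output by $T_0(V)$. Steps 2 and 3 make sense for any certificate $\phi$, and their output is denoted by $X(V,\phi)$.

**Proposition 2.** *(a) The map $T_0:\mathcal M_n\to\mathcal X_n$ is well defined and continuous. For all $V\in\mathcal M_n$ and $Y\in\mathcal X_n$,*
$$W_\infty(T_0(V),Y)\le40\,d^{3/2}n\,W_1(V,Y).\tag{7}$$
*The rule $\Pi\mapsto T_0(V_\Pi)$ has loss factor at most $1+40d^{3/2}n$.*

*(b) There is a rule $T_1$, with loss factor at most $1+50d^{3/2}n$, such that the empirical law $\Pi^N$ of $N$ independent draws from $\Pi$ satisfies*
$$\sup_\Pi\mathbf E\,W_\infty\big(T_1(\Pi^N),T_1(\Pi)\big)^2\le C_{n,d}/N.$$

The proof is given in Appendix B. By part (a), the convergence results of [1] on $E$ imply convergence in probability of the extracted states, provided the limiting intensity has mass $n$ and its approximation is rescaled to that mass. Part (b) recovers the rate $1/N$ for exact samples.

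### C. A Lower Bound for Any Number of Particles

Let $\hat X'$ be a second run of the estimator $\hat X$ on the same posterior, with fresh particles and fresh auxiliary randomness.

**Proposition 3.** *Let $d\ge2$. There are $b>0$ and a family of posteriors $\Pi_\omega$, all carried by one finite collection of $n$-element sets and all satisfying $R^*(\Pi_\omega)\le b$, with the following property. For every $N$ and every particle estimator, some $\omega$ satisfies*
$$\mathbf E_\omega R(\hat X,\Pi_\omega)+40\,d^{3/2}n\;\mathbf E_\omega W_1(\hat X,\hat X')\ \ge\ \frac{\Lambda-1}2\,b.\tag{8}$$
*In particular, if $d\ge3$ and $n\ge51$, then at this $\omega$*
$$\mathbf E_\omega R(\hat X,\Pi_\omega)\ge\frac{nb}{202}\qquad\text{or}\qquad\mathbf E_\omega W_1(\hat X,\hat X')\ge\frac b{8100\,d^{3/2}}.$$

**Proof:** Take $V_\omega$ and $r$ from Proposition 1, and put $b=2r$. As $Y$ ranges over configurations with distinct points, the open sets $\{\omega:W_p(V_\omega,Y)<r\}$ cover $\Omega$. Choose a finite subcover, given by $Y^1,\dots,Y^M$, and a subordinate continuous partition of unity $\lambda_1,\dots,\lambda_M$. Let $\Pi_\omega$ give probability $\lambda_i(\omega)$ to $Y^i$.

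Any two configurations charged by $\Pi_\omega$ are within $2r$ of each other, so $R^*(\Pi_\omega)\le b$. Mixing transport plans gives $W_p(V_{\Pi_\omega},V_\omega)\le r$. Hence, by (1), every configuration $X$ satisfies
$$W_p(X,V_\omega)\le R(X,\Pi_\omega)+r.\tag{9}$$

Now consider the intensity $\bar V_\omega=\mathbf E_\omega\hat X$ of the estimator's own output. It is a polynomial in $\lambda_1(\omega),\dots,\lambda_M(\omega)$ with measures as coefficients, so it is continuous in $\omega$. Thus $Y_\omega=T_0(\bar V_\omega)$ is continuous.

For any $X$, averaging matchings gives $W_1(\bar V_\omega,X)\le\mathbf E_\omega W_1(\hat X',X)$. By (7) and (9),
$$W_p(Y_\omega,V_\omega)\le40d^{3/2}n\,\mathbf E_\omega W_1(\hat X',X)+R(X,\Pi_\omega)+r.$$
Average this over $X=\hat X$, and choose $\omega$ by Proposition 1(ii). This gives (8). For $d\ge3$ and $n\ge51$, the right side of (8) is at least $nb/(32\pi)$, and one of the two terms on the left is at least half of it. ∎

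**Corollary.** *For $d\ge3$, the optimal loss factor among reproducible rules, and also among continuous rules, lies between $n/76$ and $1+40d^{3/2}n$. For $d=2$, the same holds with the lower bound $n^{\max(1/p,1-1/p)}/12$.*

**Proof:** Let $T$ be reproducible with factor $K$. Apply (8) to the estimators in (2) and let $N\to\infty$. This gives $K\ge(\Lambda-1)/2$. Since also $K\ge1$, we have $K\ge\Lambda/3$. The upper bound is Proposition 2(a). ∎

For fixed $d\ge3$, both alternatives in Proposition 3 are sharp up to constants. Proposition 2 gives risk $O(n)R^*$ with vanishing disagreement as $N\to\infty$. At the other extreme, reporting a single draw from $\Pi$ gives expected risk and disagreement both at most $2R^*$. So among estimators whose expected risk is always $o(n)R^*$, no number of particles improves the worst-case ratio of disagreement to $R^*$ by more than a constant over that of one particle.

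*Remark:* The $\Pi_\omega$ are the posteriors of a single Bayes model with observation $\omega$: draw $\omega$ from a law of full support, and then $\Xi$ from $\Pi_\omega$. Its likelihood need not have the usual detection-and-clutter form.

For estimators that sample only the intensity, the targets can moreover be taken independent. Let $Y$ be the Bayes estimate for $\Pi_\omega$. Split an optimal plan from $Y$ to $V_{\Pi_\omega}$ into $n$ laws, and draw one target from each. The intensity is unchanged, so (9) still holds, and the Bayes risk is still at most $b$ by (1).

## IV. A FORMATION EXAMPLE

Proposition 3 selects a worst posterior. One might hope that the rate $1/N$ survives on average over the observation. The following planar model, with $p=2$ and state space $[-1,1]^2$, shows that it need not.

The targets form the regular polygon $G_u$ of $n$th roots of $u$, where $u$ is uniform on the unit circle. A sensor returns a point $z$ of the open unit disc with density $P(z,u)/\pi$, where
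$$P(z,u)=\frac{1-|z|^2}{|u-z|^2}.$$
Then $z$ is uniform on the disc. Under the posterior $\Pi_z$, the orientation $u$ has density $P(z,\cdot)$ with respect to its prior, and has mean $z$.

**Proposition 4.** *Let $n\ge250$. Let $z\mapsto T(z)$ be measurable, with $R(T(z),\Pi_z)\le KR^*(\Pi_z)$ for all $z$, where $K\le\sqrt n/5$. There are $c_n>0$ and $N_n$ such that every particle estimator with $N\ge N_n$ satisfies*
$$\frac1\pi\int_{|z|<1}\mathbf E_z\,W_2(\hat X,T(z))^2\,dz\ \ge\ c_n\frac{\log N}N.$$
*For a rule with $K=\pi$ and a suitable estimator, the left side is at most $\pi^2(1+\log N)/(n^2N)$.*

The proof, in Appendix C, uses the Cramér–Rao inequality to bound a Ginzburg–Landau energy by the Monte Carlo error. The logarithm is the energy of one vortex.

## V. CONCLUSION

The convergence results of [1] can be extended to extracted target states. If the extension is to be uniform over posteriors, its worst-case cost in each fixed dimension $d\ge3$ is a factor of order $n$ in miss-distance. The intensity alone attains this order, and the full posterior does not improve it.

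The constants have not been optimised, and the linear bound does not describe typical scenes. The particle bounds concern exact samples and independent runs. They do not cover runs that share a random seed, or estimators that can evaluate the posterior exactly. In the plane the order is determined only for $p=1$. For $p=2$ it lies between $\sqrt n$ and $n$, and the sphere used in Proposition 1 has no evident planar substitute.

## VI. APPENDIX A (QUOTED RESULTS)

**(A1)** Taking roots identifies the monic polynomials of degree $m$ homeomorphically with the $m$-point configurations in $\mathbf C$. It also identifies $\mathbf{CP}^m$, the non-zero polynomials of degree at most $m$ modulo scalars, with the $m$-point configurations on the Riemann sphere. Missing roots are placed at infinity [14, Section 4.K].

**(A2)** The integral cohomology ring of $\mathbf{CP}^n$ is $\mathbf Z[h]/(h^{n+1})$, with $h$ of degree two. A linear embedding $\mathbf{CP}^k\to\mathbf{CP}^n$ pulls $h$ back to a generator [14, Section 3.2].

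**(A3)** For a compact smooth manifold with any compatible metric, there is $\eta>0$ such that any two continuous maps into it at uniform distance at most $\eta$ are homotopic. This follows by projecting straight segments from a tubular neighbourhood.

**(A4)** If $\nu^N$ is the empirical law of $N$ independent draws from $\nu$ on $\mathbf R^d$, the Vapnik–Chervonenkis inequality for boxes [15, Chapters 12–13] gives
$$\mathbf P\Big(\sup_B|\nu^N(B)-\nu(B)|>t\Big)\le8(N+1)^{2d}e^{-Nt^2/32}.$$

**(A5)** There is a constant $C$ such that every complex $H^1$ function $m$ on the unit disc with boundary values $m(z)=z$ satisfies, for $N\ge1$,
$$\int|\nabla m|^2+N(1-|m|^2)^2\ \ge\ \pi\log N-C.$$
This is the degree-one Ginzburg–Landau lower bound [16, Chapter V].

## VII. APPENDIX B (PROOF OF PROPOSITION 2)

Lemma B.1 justifies the rounding step. Lemma B.2 is a stability estimate from which accuracy, continuity and the Monte Carlo rate all follow.

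Call a level $s$ *regular* for $\Theta_j$ if $\Theta_j'(s)$ exists and is positive. In that case $\Theta_j(x)\le\Theta_j(s)$ exactly when $x\le s$. For a box $B$, write $\Theta B=\prod_j(\Theta_j(s_j),\Theta_j(t_j)]$. If all faces of $B$ are at regular levels, then
$$\mu(\Theta B)=V(B).\tag{10}$$

**Lemma B.1:** *If $\phi$ is a certificate for $V$, then $\langle\mu(B)\rangle\le1/5$ for every box, and Step 3 defines a unique configuration $X(V,\phi)\in\mathcal X_n$.*

**Proof:** The map $\Theta_j$ is non-decreasing, Lipschitz and onto $\mathbf R$. It carries the measure $\Theta_j'(s)\,ds$ to Lebesgue measure. The former measure is concentrated on regular levels with $\phi_j<\tau$. Taking products over the $2d$ faces, almost every box is $\Theta B$ for a box $B$ that satisfies (5), (10) and $\phi[B]<2d\tau=1/5$. This proves the first claim for almost every box. It extends to all boxes because $\mu(B)$ is right-continuous in the face levels.

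If a box is cut into two boxes, the nearest integers to the three masses are additive, since $3/5<1$. Rounding is therefore additive over grids. Let $H(t)$ be the integer nearest to $\mu(\prod_j(-\infty,t_j])$. This function is right-continuous. Its increment over a box $B$ is the integer nearest to $\mu(B)$, which is non-negative. So $H$ is the distribution function of a measure of mass $n$, carried by $E$ and integer-valued on boxes. Dyadic subdivision shows that such a measure is a sum of $n$ unit masses. ∎

**Lemma B.2:** *Let $\phi,\tilde\phi$ be certificates for $V,\tilde V$. Let $\psi$ be non-negative, integrable and zero outside $[0,1]$, with $|V(B)-\tilde V(B)|\le\frac14+\psi[B]$ for all boxes. Then*
$$W_\infty\big(X(V,\phi),X(\tilde V,\tilde\phi)\big)\le10d\,\big(2\|\phi-\tilde\phi\|+\|\psi\|\big).$$

**Proof:** Write $X,\tilde X$ for the two outputs and $\Theta,\tilde\Theta$ for the two contractions. Let $A_j$ be the set of levels that are regular for both $\Theta_j$ and $\tilde\Theta_j$ and satisfy $\psi_j<\tau$. It contains every level outside $[0,1]$.

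If all faces of $B$ are at such levels, then (10) and Lemma B.1 give
$$|X(\Theta B)-\tilde X(\tilde\Theta B)|\le\tfrac15+\big(\tfrac14+\tfrac15\big)+\tfrac15<1.$$
These two counts are therefore equal.

At almost every level outside $A_j$, one of $\phi_j,\tilde\phi_j,\psi_j$ is at least $\tau$. In each case $\Theta_j'\le(|\phi_j-\tilde\phi_j|+\psi_j)/\tau$. Put
$$e_j=\frac1\tau\int|\phi_j-\tilde\phi_j|,\qquad b_j=e_j+\frac1\tau\int\psi_j.$$
Then $\Theta_j(\mathbf R\setminus A_j)$ has measure at most $b_j$. Since $\Theta_j$ is onto, every interval longer than $b_j$ meets $\Theta_j(A_j)$.

Given $\eta>0$, we can thus choose finitely many levels in $A_j$, running from below 0 to above 1, whose consecutive $\Theta_j$-images differ by at most $b_j+\eta$. For each cell $B$ of the resulting grid, match the points of $X$ in $\Theta B$ with those of $\tilde X$ in $\tilde\Theta B$. This matches all $n$ points.

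Since $\sup|\Theta_j-\tilde\Theta_j|\le e_j$, matched points differ by at most $b_j+e_j+\eta$ in coordinate $j$. Sum over $j$ and let $\eta\to0$. ∎

**Proof of (a):** The square-integrable certificates for $V$ form a closed convex subset of $L^2([0,1])^d$, which contains the constant $1/2$. The functional $J$ is a linear functional plus the squared $L^2$ norm. It therefore has a unique minimiser $\phi_V$, and every certificate $\phi$ in this set satisfies
$$\|\phi-\phi_V\|_{L^2}^2\le J(\phi)-J(\phi_V).\tag{11}$$
Truncation shows that $\phi_V\le1/2$.

Let $\psi$ be the flux from $V$ to a configuration $Y$. Then
$$\|\phi_V\|\le J(\min(\psi,1/2))\le\tfrac32\|\psi\|.$$
Zero is a certificate for $Y$, and $X(Y,0)=Y$. Lemma B.2 gives $W_\infty(T_0(V),Y)\le40d\|\psi\|$, and (6) gives (7). Taking $Y$ to be the Bayes estimate and using (1) gives the loss factor.

For continuity, let $\psi$ be the flux between $V$ and $\tilde V$, and put $\delta=\|\psi\|$. Then $\phi=\min(\phi_{\tilde V}+\psi,1/2)$ is a certificate for $V$, with
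$$\|\phi-\phi_{\tilde V}\|\le\delta,\qquad J(\phi)\le J(\phi_{\tilde V})+2\delta.$$
Exchanging $V$ and $\tilde V$ gives $J(\phi_{\tilde V})\le J(\phi_V)+2\delta$. By (11), $\|\phi-\phi_V\|_{L^2}^2\le4\delta$, and so
$$\|\phi_V-\phi_{\tilde V}\|\le\delta+2\sqrt{d\delta}.$$
Lemma B.2 and (6) now show that $T_0$ is continuous. ∎

**Proof of (b):** Let $\psi^{X,X'}$ be the flux of a $W_1$-optimal matching between two configurations. To make it measurable, order the points lexicographically and take the first optimal permutation. For independent $\Xi,\Xi'$ with law $\Pi$, put $\phi_\Pi=\mathbf E\,\psi^{\Xi,\Xi'}$. Since $\Xi(B)$ is an integer,
$$\langle V_\Pi(B)\rangle\le\mathbf E|\Xi(B)-V_\Pi(B)|\le\mathbf E|\Xi(B)-\Xi'(B)|\le\phi_\Pi[B].$$
So $\phi_\Pi$ is a certificate, and we define $T_1(\Pi)=X(V_\Pi,\phi_\Pi)$.

By (6), $\|\phi_\Pi\|\le2\sqrt d\,nR^*(\Pi)$. By (1) and (6), the flux from $V_\Pi$ to the Bayes estimate has norm at most $\sqrt d\,nR^*(\Pi)$. Lemma B.2 gives the factor $1+50d^{3/2}n$.

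Each value $\phi_{\Pi^N,j}(s)$ is an average over all $N^2$ pairs of particles of a function with values in $[0,n]$. Its bias is at most $n/N$, and replacing one particle changes it by at most $2n/N$. By the Efron–Stein inequality its mean squared error is at most $3n^2/N$. Hence
$$\mathbf E\|\phi_{\Pi^N}-\phi_\Pi\|^2\le3d^2n^2/N.$$

The lexicographic ordering writes $V_{\Pi^N}$ as a sum of $n$ empirical laws. Apply (A4) to each with $t=1/(4n)$. Outside an event of probability $O_{n,d}(1/N)$, we then have $|V_{\Pi^N}(B)-V_\Pi(B)|\le1/4$ for all boxes, so Lemma B.2 applies with $\psi=0$. On the exceptional event, use $W_\infty\le\sqrt d$. ∎

## VIII. APPENDIX C (PROOF OF PROPOSITION 4)

Write $\hat z=z/|z|$, with $\hat0=1$. If $u$ and $v$ make an angle $\theta\in[0,\pi]$, then $W_2(G_u,G_v)=2\sin(\theta/2n)$. This lies between $|u-v|/n$ and $\pi|u-v|/(2n)$. Since $\mathbf E_zu=z$,
$$R(G_{\hat z},\Pi_z)\le\frac\pi{2n}\sqrt{2(1-|z|)}\le\frac9{4n}\sqrt{1-|z|}.\tag{12}$$

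*Upper bound.* The triangle inequality for two independent draws gives $R^*(\Pi_z)\ge\sqrt{2(1-|z|^2)}/(2n)$. Thus $T(z)=G_{\hat z}$ satisfies the hypothesis with $K=\pi$.

Let $\zeta$ be the mean of the $N$ sampled orientations, and output $G_{\hat\zeta}$. We have $\mathbf E|\zeta-z|^2\le1/N$ and $|\hat\zeta-\hat z|\le2\min(1,|\zeta-z|/|z|)$. The mean squared error is therefore at most $(\pi/n)^2\min(1,1/(N|z|^2))$. Averaging over the disc gives the stated bound.

*Lower bound.* Constants below depend only on $n$. Define
$$F(X)=(-1)^{n-1}\prod_{x\in X}\frac x{\max(|x|,1/2)}.$$
Then $|F|\le1$, $F(G_u)=u$ and $|F(X)-F(X')|\le2nW_2(X,X')$.

A configuration with a point of modulus at most $1/2$ has risk at least $1/(2\sqrt n)$. By (12), the risk of $T(z)$ is at most $0.45/\sqrt n$. Hence $v(z)=F(T(z))$ has modulus one. Also by (12),
$$|v(z)-\hat z|\le\tfrac92(K+1)\sqrt{1-|z|}.$$
Choose $\rho_0\in(1/2,1)$ so that this is at most $1/4$ for $|z|\ge\rho_0$, and put $\rho_1=(1+\rho_0)/2$.

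Let
$$m(z)=\mathbf E_zF(\hat X),\qquad e(z)=\mathbf E_z|F(\hat X)-v(z)|^2,\qquad I=\int_{|z|<1}e.$$
Since $e\le4n^2\,\mathbf E_zW_2(\hat X,T(z))^2$, it suffices to show that $I\ge c(\log N)/N$. We may assume that $I\le(\log N)/N$.

The function $m$ is smooth. Its gradient is $\mathbf E_z[(F(\hat X)-v(z))U]$, where $U$ is the sum of the $N$ independent centred scores $\nabla_z\log P(z,u_i)$. These scores are bounded for $|z|\le\rho_1$. On that disc, the Cauchy–Schwarz inequality and $|v|=1$ give
$$|\nabla m|^2\le CNe,\qquad|m-v|^2\le e,\qquad(1-|m|^2)^2\le4e.\tag{13}$$

By Fubini's theorem there is $\rho\in[\rho_0,\rho_1]$ with $\int_{|z|=\rho}e\le CI$. We claim that $|m-\hat z|\le1/2$ on this circle when $N$ is large. Otherwise, since $|\nabla m|\le C\sqrt N$, we would have $|m-\hat z|>3/8$ along an arc of length $c/\sqrt N$. On that arc $e\ge1/64$, which contradicts $I\le(\log N)/N$.

On the circle we can therefore write $m=a\,e^{i\beta}\hat z$, with smooth $a\in[1/2,1]$ and $|\beta|\le\pi/6$. Keep $m$ inside the circle, and extend it to the unit disc by interpolating $a$ to 1 and $\beta$ to 0, linearly in $|z|$. The extension is in $H^1$ and has boundary values $z$.

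By (13), its energy in the sense of (A5) is at most $CNI$ inside the circle. On the annulus the energy is at most
$$C\Big(1+\int_{|z|=\rho}|\nabla m|^2+N(1-|m|^2)^2\Big)\le C(1+NI).$$
Now (A5) gives $C(1+NI)\ge\pi\log N-C$, as required. ∎
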